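# A Short Convergence Proof for Fair Multiple-Model Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple-model federated learning (MMFL), several tasks share one pool of clients, so each task is trained by a random set that changes every round. Siew et al. proposed the allocation rule FedFairMMFL and bounded the progress a task makes in one step, by adapting a lengthy analysis of biased client selection. We give a short, self-contained proof of their theorem: we follow one randomly tagged client and add three convexity inequalities. The resulting bound is stronger. The coefficient $1+3\bar\rho/8$ in the contraction becomes $1+\bar\rho$, the constant $32$ becomes $18$, and two error terms disappear. We then derive the convergence rate, and show that two conventions left implicit in the original statement cannot be dropped.

## I. Introduction

In federated learning (FL), clients run stochastic gradient descent (SGD) on their own data and a server averages their models [1]. When several tasks compete for the same clients, the server must also decide who trains what. The **FedFairMMFL** algorithm of Siew et al. [2] makes this choice at random, favoring tasks whose current loss is high.

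Its main guarantee is a one-step inequality for the expected squared distance between a task's model and its optimum [2, Theorem 4]. The other convergence results of [2] rest on this inequality, and our goal is a simple proof of it.

### A. Research Challenges in the Convergence Analysis

The first challenge is that **the model depends on the selected clients**. The theorem is stated in terms of the *selection skew*, which averages over client sets while holding the model fixed. After one local step, however, the model is itself a function of the client set. The definition of the skew therefore cannot simply be substituted into the recursion.

The second is that **the learning rate varies within a round**. The usual estimate of client drift assumes that it falls by at most a factor of two per round. This fails in the first round if there are many local steps, and the theorem does not limit their number.

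### B. Our Contributions

We review earlier work in Section II and set up the model in Section III. Our contributions are as follows.

- We give a **short drift bound** that holds for any number of local steps (Lemma 1).
- We prove a **stronger form of [2, Theorem 4]** by adding three convexity inequalities whose loss terms telescope (Theorem 2). The telescoping also resolves the first challenge.
- We deduce the **convergence rate** of [2, Corollary 6] with smaller constants, restoring a factor $L$ that is missing there (Corollary 3).
- We show by **examples** that our conventions and this factor are needed (Section V).

## II. Related Work

The closest analysis is that of **biased client selection** by Cho, Wang and Joshi [3], who introduced the selection skew and built on [4], [5]. Their proof uses three preparatory lemmas and separates gradients from noise. It converts gradient norms into loss gaps through smoothness and Young's inequality, and then regroups the gaps according to sign. Siew et al. sketch an adaptation to random sets and weights, deferring the details to a technical report that we have not consulted. Similar lemmas appear in [6]. Our proof needs no noise splitting, conversion or regrouping. Recent analyses such as [7], [8] measure selection bias by other quantities.

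Our tools come from **subgradient methods**. Bounding a change in loss by a gradient norm times a distance is the classical device of Nedić and Bertsekas [9]. Moving an iterate back in time to decouple it from a sample is used by Duchi et al. [10], and comparing local models with the model at the start of the round is standard in FL [11]. The bound $2G/\mu$ in Lemma 1 and the induction in Corollary 3 follow the pattern of Rakhlin et al. [12].

For **client sets of random size**, Rahimi and Kalogerias [13], [14] draw a set and then a client within it, and study the objective that this induces. They use Jensen's inequality and Lipschitz comparisons to obtain an $O(1/\sqrt T)$ rate for convex losses under a fixed participation law. We use the same two-stage draw. Our contribution is to combine these tools into a short proof of the skew inequality, valid at every local step and for selection laws that depend on the past.

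## III. Client-Task Allocation for Multiple-Model FL

**MMFL framework:** We fix one task and omit its index. Client $k\in\{1,\dots,K\}$ has loss $F_k$ with minimum $F_k^*$, and data fraction $p_k>0$. The task's loss $f=\sum_kp_kF_k$ has minimizer $w^*$ and minimum $f^*$. As in [3], $t=0,1,\dots$ counts SGD steps. A round consists of the steps $r,\dots,r+\tau-1$, where $r$ is a multiple of $\tau$.

**Allocation:** Let $\mathcal H$ be the history of all tasks before the round. Given $\mathcal H$, the task receives the client set $Sel$ with probability $B_{Sel}$. In FedFairMMFL, each active client joins independently, with probability proportional to a power of the task's current loss. Our proof allows any law $B$. The aggregation weights are
$$
q_k=\frac{p_k}{\sum_{j\in Sel}p_j}\quad(k\in Sel),\qquad q_k=0\quad(k\notin Sel).
$$
These form an average only if $Sel$ is nonempty, so we take $B$ to be supported on nonempty sets, for instance by repeating an empty draw. This convention is implicit in [2], where the proof of Corollary 5 gives the nonempty sets total probability one.

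**Training:** The initial model $\bar w^0$ is fixed. Each selected client starts the round at $w_k^r=\bar w^r$. With $g_k^t$ its stochastic gradient at $w_k^t$,
$$
w_k^{t+1}=w_k^t-\eta_tg_k^t,\qquad 
\bar w^{t+1}=\bar w^t-\eta_t\sum_{k\in Sel}q_kg_k^t .
$$
Thus $\bar w^t=\sum_{k\in Sel}q_kw_k^t$ during the round, and $\bar w^{r+\tau}$ is the server's next model.

## IV. Convergence Guarantees

### A. Definitions and Assumptions

Define
$$
\Gamma=f^*-\sum_kp_kF_k^*\ge0,\qquad 
h(w)=\sum_k\mathbb E[q_k\mid\mathcal H]\,\bigl(F_k(w)-F_k^*\bigr).
$$
The *selection skew* of [2], [3] at a point $w$ is $h(w)/(f(w)-f^*+\Gamma)$. Let $0\le\bar\rho\le\tilde\rho$ be lower and upper bounds on it. We use them only at $\bar w^t$ and $w^*$, in the form
$$
h(\bar w^t)\ge\bar\rho\,\bigl(f(\bar w^t)-f^*+\Gamma\bigr),\qquad h(w^*)\le\tilde\rho\,\Gamma. \tag{1}
$$
We abbreviate
$$
\Delta_t=\mathbb E\|\bar w^t-w^*\|^2,\qquad b=\Gamma(\tilde\rho-\bar\rho).
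$$

The following assumptions are those of [2]. Expectations in them are over a fresh minibatch, given the past.

**Assumption 1:** *Each $F_k$ is $L$-smooth:* $F_k(v)\le F_k(w)+\langle\nabla F_k(w),v-w\rangle+\frac L2\|v-w\|^2$ for all $v,w$.

**Assumption 2:** *Each $F_k$ is $\mu$-strongly convex:* $F_k(v)\ge F_k(w)+\langle\nabla F_k(w),v-w\rangle+\frac\mu2\|v-w\|^2$ for all $v,w$.

**Assumption 3:** *Stochastic gradients are unbiased, with variance at most $\sigma^2$.*

**Assumption 4:** *Stochastic gradients have second moment at most $G^2$.*

We use the textbook consequence of Assumptions 1 and 2 [15, Section 2.1] that
$$
\mu\|v-w\|\le\|\nabla F_k(v)-\nabla F_k(w)\|\le L\|v-w\|. \tag{2}
$$

The learning rate is $\eta_t=\frac1{\mu(t+\gamma)}$ with $\gamma>0$. The statement in [2] specifies neither $\gamma$ nor the set of points where Assumption 4 holds. That set cannot be the whole space, by (2); see also [16]. We cover both natural readings, requiring only **one** of the following.

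- **(a)** Assumption 4 holds at each client's own iterates, and $\gamma\ge L/\mu$. This includes the value $\gamma=4L/\mu$ of [3].
- **(b)** Assumption 4 holds for each client at its own iterates and at the models $\bar w^t$, and $\gamma>0$ is arbitrary. This includes any uniform bound over the region visited in training.

### B. One-Step Progress

Fix a step $t$ in the round starting at $r$, and let $n=t-r\le\tau-1$. **Tag a client** $I$, choosing $I=k$ with probability $q_k$ by means of randomness independent of the training run. Write
$$
x=\bar w^r,\qquad v=w_I^t,\qquad \bar w=\bar w^t .
$$
Then $\bar w$ is the conditional mean of $v$ given the run.

Let $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. By Assumptions 3 and 4,
$$
\|\nabla F_I(w_I^j)\|_{\mathbb E}\le\|g_I^j\|_{\mathbb E}\le G\qquad(r\le j\le t). \tag{3}
$$
In particular, this bounds $\nabla F_I(x)$ and $\nabla F_I(v)$. We first show that the three points $x,v,\bar w$ are close together.

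**Lemma 1 (Client Drift).** *Each of $\|v-x\|_{\mathbb E}$, $\|v-\bar w\|_{\mathbb E}$ and $\|\bar w-x\|_{\mathbb E}$ is at most $D=3n\eta_tG$.*

*Proof.* Let $d=\|v-x\|_{\mathbb E}$. Summing the $n$ local steps gives $d\le n\eta_rG$, while (2) and (3) give $\mu d\le2G$. Since $1/\eta_t=1/\eta_r+n\mu$,
$$
d/\eta_t=d/\eta_r+n\mu d\le 3nG .
$$
The other two bounds follow from the bias-variance identity $d^2=\|v-\bar w\|_{\mathbb E}^2+\|\bar w-x\|_{\mathbb E}^2$. ∎

**Theorem 2 (One-Step Progress).** *Under Assumptions 1–4, read as in (a) or (b), for all $\tau\ge1$ and $t\ge0$,*
$$
\Delta_{t+1}\le\bigl[1-\eta_t\mu(1+\bar\rho)\bigr]\Delta_t+2\eta_t\Gamma(\tilde\rho-\bar\rho)+18\,\eta_t^2\tau^2G^2. \tag{4}
$$

*Proof.* Let $A_t=\mathbb E\langle\nabla F_I(v),\bar w-w^*\rangle$. The model $\bar w^{t+1}$ is the conditional mean of $\bar w-\eta_tg_I^t$ given the run. Jensen's inequality, unbiasedness and (3) therefore give
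$$
\Delta_{t+1}\le\mathbb E\|\bar w-w^*-\eta_tg_I^t\|^2\le\Delta_t-2\eta_tA_t+\eta_t^2G^2. \tag{5}
$$

To bound $A_t$ from below, we add the following three convexity inequalities and take expectations:
$$
\begin{aligned}
F_I(v)-F_I(w^*)+\tfrac\mu2\|v-w^*\|^2&\le\langle\nabla F_I(v),\bar w-w^*\rangle+\langle\nabla F_I(v),v-\bar w\rangle,\\
F_I(x)-F_I(v)&\le\langle\nabla F_I(x),x-v\rangle,\\
h(\bar w)-h(x)&\le\langle\nabla h(\bar w),\bar w-x\rangle .
\end{aligned}
$$

*Left side.* The point $x$ is determined by $\mathcal H$, and $\mathbb P(I=k\mid\mathcal H)=\mathbb E[q_k\mid\mathcal H]$. Hence $\mathbb E[F_I(x)-F_I(w^*)]=\mathbb E[h(x)-h(w^*)]$, and the sum telescopes to
$$
\mathbb E[h(\bar w)-h(w^*)]+\tfrac\mu2\mathbb E\|v-w^*\|^2 .
$$
By (1) and strong convexity of $f$, the first term is at least $\frac\mu2\bar\rho\Delta_t-b$. By Jensen's inequality, the second is at least $\frac\mu2\Delta_t$.

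*Right side.* By Cauchy–Schwarz, (3) and Lemma 1, the sum is at most
$$
A_t+\bigl(2G+\|\nabla h(\bar w)\|_{\mathbb E}\bigr)D .
$$
Under (b), $\|\nabla h(\bar w)\|_{\mathbb E}\le G$. Under (a), we use $\nabla h(x)=\mathbb E[\nabla F_I(x)\mid\mathcal H]$, (2) and $L\eta_t\le1$ to get $\|\nabla h(\bar w)\|_{\mathbb E}\le G+LD\le(1+3n)G$. In both cases the factor multiplying $D$ is at most $3\tau G$.

Comparing the two sides,
$$
\tfrac\mu2(1+\bar\rho)\Delta_t-b\le A_t+9\tau(\tau-1)\eta_tG^2. \tag{6}
$$
Substituting (6) into (5) gives (4), since $1+18\tau(\tau-1)\le18\tau^2$. ∎

**Recovering the original theorem:** In our notation, [2, Theorem 4] asserts that
$$
\begin{aligned}
\Delta_{t+1}\le{}&\Bigl[1-\eta_t\mu\Bigl(1+\frac{3\bar\rho}8\Bigr)\Bigr]\Delta_t+2\eta_t\Gamma(\tilde\rho-\bar\rho)\\
&+\eta_t^2\sigma^2\sum_{Sel}B_{Sel}\sum_{k\in Sel}q_k^2+\eta_t^2\bigl(32\tau^2G^2+6\bar\rho L\Gamma\bigr).
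\end{aligned} \tag{7}
$$
This follows from (4) term by term: $\bar\rho\ge3\bar\rho/8$, $18\le32$, and the two additional terms are nonnegative.

### C. Convergence Rate

We now iterate Theorem 2. During the first steps its contraction coefficient may be negative, and there we use (6) directly.

**Corollary 3 (Error After $T$ Steps).** *Under the hypotheses of Theorem 2, if $\bar\rho>0$, then*
$$
\mathbb E f(\bar w^T)-f^*\le\frac1{T+\gamma}\left[\frac{18L\tau^2G^2}{\bar\rho\mu^2}+\frac{L\gamma\Delta_0}2\right]+\frac{2L\Gamma(\tilde\rho-\bar\rho)}{\mu(1+\bar\rho)}. \tag{8}
$$

*Proof.* Put
$$
\kappa=1+\bar\rho,\qquad \beta=\frac{4b}{\mu\kappa},\qquad \psi=\frac{36\tau^2G^2}{\bar\rho\mu^2}+\gamma\Delta_0 .
$$
Since $f(w)-f^*\le\frac L2\|w-w^*\|^2$, it suffices to prove $\Delta_t\le\beta+\psi/(t+\gamma)$. This is clear for $t=0$. Let $t\ge1$ and argue by induction.

If $t+\gamma\le2\kappa$, then
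$$
A_t\le G\sqrt{\Delta_t}\le\frac{\mu\kappa}4\Delta_t+\frac{G^2}{\mu\kappa}\le\frac{\mu\kappa}4\Delta_t+2\eta_tG^2 .
$$
So (6) gives $\frac{\mu\kappa}4\Delta_t\le b+9\tau^2\eta_tG^2$, which implies the claim.

Otherwise $u=t-1+\gamma\ge\kappa$, and (4) at step $t-1$ gives
$$
\Delta_t\le\Bigl(1-\frac\kappa u\Bigr)\Bigl(\beta+\frac\psi u\Bigr)+\frac{\kappa\beta}u+\frac{\bar\rho\psi}{u^2}
=\beta+\psi\,\frac{u-1}{u^2}\le\beta+\frac\psi{u+1}. \qquad ∎
$$

We compare (8) with [2, Corollary 6] one term at a time.

*First term:* The corresponding term in [2] is printed as $4(16\tau^2G^2+\sigma^2)/(3\bar\rho\mu^2)$. It needs a factor $L$, which is present in [3, Theorem 3.1]; see Example 3. With that factor restored, our term is smaller, since $18<64/3$.

*Second term:* The dependence on the initial point is the same. The further term $8L^2\Gamma/\mu^2$ inside the bracket in [2] is absent from (8).

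*Third term:* The non-vanishing bias is at most three quarters of the bias $\frac{8L\Gamma}{3\mu}(\tilde\rho/\bar\rho-1)$ in [2].

## V. Evaluation of the Hypotheses

Three one-dimensional examples justify our reading of the original statements. They are not used in the proofs.

**Example 1: Empty selections.** Take $K=\tau=1$, $F_1(w)=w^2/2$, exact gradients, $\bar w^0=1$ and $\gamma\ge1$, so that $\mu=L=G=1$ and $\sigma=\Gamma=0$. Suppose the client is selected with probability $1/2$, and the model is otherwise unchanged. The skew is then $1/2$, and $\Delta_1=1-\eta_0+\eta_0^2/2$. The right side of (7) is $1-\frac{19}{16}\eta_0+32\eta_0^2$, which is smaller for large $\gamma$. Thus (7) can fail if empty selections count as steps.

**Example 2: Neither (a) nor (b).** Consider a run of one round with $\tau=2$, $\mu=\gamma=1$ and $\bar w^0=0$. Let $F_1(w)=w^2/2$ with gradient noise $\pm1$. Let $F_2(w)=Mw^2/2$ with exact gradients and $p_2=1/M$. Choose the three nonempty sets with equal probability.

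Client 2 stays at $0$, and client 1 first moves to $\pm1$. Hence $G^2=2$ and $\sigma=1$ are valid at the clients' own iterates for every $M$. Also $\Gamma=0$, $\Delta_1\ge1/3$, and the skew is a constant of at least $M/6$. At $t=1$, the right side of (7) tends to $-\infty$ as $M\to\infty$. Some condition such as (a) or (b) is therefore necessary.

**Example 3: The factor $L$.** Take $K=\tau=1$, $\gamma=4$, $\bar w^0=0$, and $F_1(w)=cw^2/2$ with gradient noise $\pm c$. The iterates lie in $[-1,1]$ and do not depend on $c$, so we may take $\mu=L=\sigma=c$ and $G=2c$. For $T\ge1$ the expected error is a positive multiple of $c$. The bound printed in [2, Corollary 6] does not depend on $c$, so it fails for large $c$.

## VI. Conclusion and Future Directions

The one-step convergence theorem for FedFairMMFL follows, in a stronger form, from one drift estimate and three convexity inequalities. The allocation rule enters only through the expected aggregation weights, so the same proof applies when selection is restricted to recruited clients. The proof also shows that the variance term in (7), through which [2] measures the benefit of giving a task more clients, can be omitted from that bound. Quantifying this benefit sharply calls for an analysis based on gradient variance and heterogeneity in place of $G$, which is a natural next step.
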